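\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title{Stochastic Gradient Dynamics of Shallow ReLU Networks:\\ Quantization and Convergence to Strict Saddles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what online stochastic gradient descent (SGD) learns with a shallow ReLU network started from weights of size $\eps$. The input dimension, width and batch size are arbitrary. We show that the neurons merge into at most $K$ groups, where $K$ counts the peaks of the correlation between the labels and a single neuron. As long as the weights stay bounded, the groups do not separate within any multiple of the training time scale $\log(1/\eps)$. For univariate inputs the network is therefore a \emph{linear spline with at most $K$ knots}, up to a vanishing error, however wide it is and however complicated the target. With arbitrarily small weight decay the merging can be permanent, and local minima of narrow networks then trap SGD in all wider networks. For a teacher with orthogonal neurons, SGD with vanishing step sizes converges with high probability, at every width $m\ge2$, to a \emph{strict saddle} that represents a single neuron. Gradient flow almost surely avoids these points.
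\end{abstract}

\section{Introduction}

A basic unresolved question about neural networks is which function training selects when the features are free to move. For shallow univariate ReLU networks, Williams et al.~\cite{williams} distinguished two regimes. In the \emph{kernel} regime they identified the learned function as a weighted cubic spline. In the \emph{adaptive} regime they argued, from the mean-field equation and from experiments, that neurons gather in a few places and form a linear spline. Maennel et al.~\cite{maennel} had made a sharper prediction for small initialization: a network of any width behaves, throughout training, like a network with one neuron for each extremum of an explicit correlation function. Their argument is heuristic, and for general data it has been made rigorous only for the early part of training~\cite{bf1,kumar}.

Another line of work suggests the opposite. Duplicating a neuron typically turns a local minimum into a strict saddle~\cite{fukumizu,sys}, and gradient methods avoid strict saddles~\cite{pemantle,lee,jin}. A group of aligned neurons should then split whenever this lowers the loss. This is a standard explanation of why width helps, and it agrees with the global convergence results of mean-field theory~\cite{chizat,mei,woj}.

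We show that for SGD from small initialization the first picture is the correct one. Two ReLU neurons that are active on the same samples of a batch are updated by the \emph{same linear map}. The instability of the averaged dynamics comes entirely from samples that fall between their two kinks. If the neurons are at angle $\theta$, such a sample has probability $O(\theta)$. Early training makes $\theta$ so small that none is drawn.

\subsection{Further related work}

The kernel regime was developed further in~\cite{jinmontufar}. Complete descriptions of gradient flow from small initialization exist for special data, such as orthogonal inputs~\cite{bpf,town} or labels given by one neuron~\cite{chistikov}; see~\cite{li} for population dynamics with two teacher neurons. The persistence of the early clusters is reported as an empirical fact in~\cite{bf2}. For general finite samples, the closest results are~\cite{shevchenko,liang}. They bound the effective width of the stationary measure of a regularized dynamics with independent noise on each neuron, and their bounds grow with the sample size.

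Chen et al.~\cite{chen} and Ziyin et al.~\cite{ziyin} showed that sufficiently strong SGD noise can make symmetric configurations attracting. Our mechanism is specific to the kink of the ReLU and works for arbitrarily small steps. Merging is a form of synchronization by common noise~\cite{lejan}. Our escape argument draws on~\cite{pemantle} and on the coupling idea of~\cite{jin}. That finite steps break the conservation laws of gradient flow is studied in~\cite{kunin}.

\subsection{Main contributions}

\begin{itemize}
\item We prove that, before the network leaves the origin, SGD merges its neurons to a precision far below the step size (Proposition~\ref{prop:merge}).
\item We prove the neuron count predicted in~\cite{maennel} for online SGD on generic continuous data, over the whole time scale $\log(1/\eps)$ (Theorem~\ref{thm:main}). Nothing is assumed about the saddles met after the origin.
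\item With weight decay, we show that adding copies of neurons does not remove local minima for SGD (Theorem~\ref{thm:sticky}). If the correlation has one peak, the network remains a single neuron forever (Theorem~\ref{thm:one}).
\item We deduce that SGD converges to a strict saddle on a standard teacher--student problem (Corollary~\ref{cor:teacher}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

The data are a random pair $(x,y)\in\RR^d\times\RR$ with $d\ge2$. We assume throughout that $y$ is bounded, that $x/|x|$ has a continuous density $p$ on $S^{d-1}$, and that $|x|$ and $\EE[y\mid x]$ are continuous functions of $x/|x|$. This covers uniform inputs on the sphere. It also covers networks with biases, where $x=(x',1)$ and $x'$ has a continuous, compactly supported density. The univariate case is $d=2$.

For $z=(z_1,\dots,z_m)$ with $z_i=(a_i,w_i)\in\RR\times\RR^d$, and a weight decay $\lambda\ge0$, let
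\[
f_z(x)=\sum_{i=1}^m a_i[w_i\cdot x]_+,\qquad
L(z)=\tfrac12\EE\,(y-f_z(x))^2+\tfrac\lambda2\|z\|^2 .
\]
We write $\mathcal F_K$ for the networks with at most $K$ neurons, and $\dist$ for the uniform distance on the unit sphere.

For $v\in\RR^d$ define the symmetric map $B(v)(a,w)=(v\cdot w,\,av)$. Its eigenvalues are $|v|$, $-|v|$ and, $d-1$ times, $0$. At step $k$, SGD draws a fresh batch of fixed size $b$ and updates
\begin{equation}\label{eq:sgd}
z_i^+=(1-\lambda\eta_k)z_i+\eta_kB(\hat v_i)z_i,\qquad
\hat v_i=\frac1b\sum_{(x,y)\in\text{batch}}(y-f_z(x))\,\one\{w_i\cdot x>0\}\,x .
\end{equation}
We call the indicators \emph{gates}. The step sizes are $\eta_k=(k+k_0)^{-\gamma}$ with $\gamma\in(\frac12,1)$, and \emph{time} means $t_k=\sum_{l<k}\eta_l$. We write $z(k)$ and $f_k$ for the parameters and the network at step $k$. Except in Theorem~\ref{thm:sticky}, $z(0)=\eps z^\circ$ with $z^\circ$ fixed.

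\subsection{Directions and Masses}

Let $n_i=z_i/|z_i|$, $\mu_i=|z_i|^2$ and $X=(n_i,\mu_i)_{i\le m}$. Let $v_i(X)$ be the mean of $\hat v_i$, and put $\Phi_i=n_i\cdot B(v_i)n_i$. The gradient flow of $L$ becomes $\dot X=F(X)$, with
\begin{equation}\label{eq:F}
\dot n_i=\omega_i:=B(v_i)n_i-\Phi_in_i,\qquad \dot\mu_i=2(\Phi_i-\lambda)\mu_i .
\end{equation}
For $\lambda=0$ this flow conserves $\delta_i=a_i^2-|w_i|^2$, the invariant used in~\cite{williams}. Under SGD it drifts. Expanding~\eqref{eq:sgd} with $h=\eta_k/(1-\lambda\eta_k)$ gives
\begin{equation}\label{eq:delta}
\delta_i^+=(1-\lambda\eta_k)^2\big[(1-h^2|\hat v_i|^2)\,\delta_i-h^2|\hat v_i\wedge w_i|^2\big].
\end{equation}
In particular, small steps preserve the condition $\delta_i\le0$.

\subsection{Peaks and Initialization}

The correlation function is $g(w)=\EE\big[y\,[w\cdot x]_+\big]$. A \emph{peak} is a nondegenerate local maximum $u$ of $|g|$ on $S^{d-1}$ with $g(u)\neq0$. We put $n_u=(\mathrm{sign}\,g(u),u)/\sqrt2$. A neuron is \emph{dead} if $w\cdot x\le0$ almost surely.

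We call $z^\circ$ \emph{regular} if each of its neurons has $w\ne0$ and $\delta\le0$, and is either dead or converges in direction to some $n_u$ under the linearized flow
\begin{equation}\label{eq:lin}
\dot a=g(w),\qquad \dot w=a\nabla g(w).
\end{equation}
The neurons that go to the same peak form a \emph{group}. The number of groups is at most the number of peaks, which depends only on the data.

\begin{lemma}\label{lem:regular}
Suppose that the critical points of $g$ on $S^{d-1}\cap\{g\neq0\}$ are nondegenerate. Then $z^\circ$ is almost surely regular in each of the following cases.
\begin{enumerate}
\item[(i)] $a_i=0$, each $w_i$ has a density, and $g\neq0$ at almost every direction that is not dead.
\item[(ii)] Each $z_i$ has a density on $\{|a|<|w|\}$, and $g$ vanishes nowhere on $S^{d-1}$.
\end{enumerate}
Nondegeneracy and the condition on $g$ in (i) hold after adding $\beta\cdot x$ to the labels, for almost every $\beta\in\RR^d$.
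\end{lemma}

\section{Training Dynamics}

In the first two subsections the process is stopped when $\|z\|$ exceeds a fixed, arbitrary $R\ge1$. If $\lambda>0$ and $R$, $k_0$ are large, this never happens (Appendix~\ref{app:basic}). All proofs are in the appendix.

\subsection{Dynamics near the Origin}

\begin{proposition}\label{prop:merge}
Let $z^\circ$ be regular. There is $c>0$, depending only on the data, on $b$ and on the peaks reached, with the following property. Take $r>0$ small enough, then $c_0>0$ small enough, and let $\sigma$ be the first step with $\|z\|\ge c_0$. There is $T_0$ such that, with probability tending to $1$ as $k_0\to\infty$, uniformly in $\eps\le\eta_0$,
\[
|n_i-n_u|\le r\quad\text{and}\quad |n_i-n_j|\le\eta_0^{-3}e^{-ct_k}
\]
for all $i,j$ in the group of a peak $u$ and all $k\le\sigma$ with $t_k\ge T_0$.
\end{proposition}

Since $t_\sigma$ is at least of order $\log(1/\eps)$, each group ends this phase with a diameter that is polynomially small in $\eps$.

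\subsection{Dynamics of Merged Neurons}

The angle between two nearby neurons with equal gates grows at a rate of at most
\[
e_i(X)=|v_i|-2\Phi_i .
\]
This rate does not involve the Hessian of $L$.

\begin{lemma}\label{lem:nocut}
Let $\theta_k$ be the angle between $z_i$ and $z_j$, let $\sigma$ be a stopping time, and put $E_k=\sum_{\sigma\le l<k}\eta_le_i(X_l)$. Let $\beta_l\ge0$ be deterministic, with $\beta=\sum_l\beta_l$ small. The following holds outside an event of probability $C\beta+o(1)$, where $o(1)\to0$ as $k_0\to\infty$. Whenever $2\theta_\sigma e^{E_l}\le\beta_l$ for all $\sigma\le l<k$, we have $\theta_k\le2\theta_\sigma e^{E_k}$, and $\log(\mu_j/\mu_i)$ has total variation at most $C\beta$ on $[\sigma,k]$.
\end{lemma}

At an equilibrium of~\eqref{eq:F}, $e_i>0$ can happen in two ways. Either the neuron is shrinking, or it has stalled with $a_i=0$ at a zero of its correlation with the residual. SGD ends both situations quickly, the first through the drift~\eqref{eq:delta} and the second through its noise.

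Given $\lambda_0>0$, call $\lambda$ \emph{admissible} if $\lambda=0$, or if $\lambda\le\lambda_0$ and $\mathrm{Var}(y\mid x)>0$ almost surely.

\begin{proposition}\label{prop:rate}
Let $z^\circ$ be regular and $\nu,A,\zeta>0$, and put $T=A\log(1/\eps)$. There is $\lambda_0>0$, depending only on $\nu$ and $m$, such that for admissible $\lambda$, large $k_0$ and all sufficiently small $\eps$, with probability at least $1-\zeta$,
\[
\sum_{t_k\le T}\eta_k\,[e_i(X_k)]_+\le2\nu T\qquad\text{for all }i .
\]
\end{proposition}

\subsection{Quantized Dynamics}

\begin{theorem}\label{thm:main}
Let $z^\circ$ be regular, of any width, with $K$ groups. There is $c>0$ such that for every $A>0$ there is $\lambda_0>0$ with the following property. Let $\lambda$ be admissible, $R\ge1$ and $\zeta>0$. For every large enough $k_0$ and all sufficiently small $\eps$, with probability at least $1-\zeta$,
\[
\dist(f_k,\mathcal F_K)\le\eps^c
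\]
at all steps with $t_k\le A\log(1/\eps)$, up to the first time that $\|z\|$ exceeds $R$. If $\lambda>0$, the restriction involving $R$ can be dropped.
\end{theorem}

A neuron with a fixed positive growth rate needs time $O(\log(1/\eps))$ to reach unit size. As $A$ is arbitrary, the theorem covers any number of such growth phases.

\subsection{Dynamics with Weight Decay}

For a neuron of unit size near a critical point, $e_i$ is close to $-\lambda$. The angles then decay exponentially, and the probabilities of ever separating two neurons become summable. The next two results hold for all time and do not need label noise.

To \emph{split} a neuron $z$ is to replace it by neurons $s_1z,\dots,s_qz$, with $s_l>0$ and $\sum s_l^2=1$. This changes neither the function nor the loss.

\begin{theorem}\label{thm:sticky}
Let $\lambda>0$. Let $z^*$ be a strict local minimum and isolated critical point of $L$ at some width, with all neurons nonzero. Let $z^\sharp$ be obtained by splitting its neurons in any way. For $\zeta>0$ and every large enough $k_0$, there is a neighborhood of $z^\sharp$ such that SGD, started at any of its points with all $\delta_i\le0$, satisfies $f_k\to f_{z^*}$ with probability at least $1-\zeta$.
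\end{theorem}

\begin{theorem}\label{thm:one}
Let $z^\circ$ be regular with a single group, whose peak is $u$, and let $0<\lambda<|g(u)|$. There are $c,C>0$, independent of the width, with the following property. For $\zeta>0$, every large enough $k_0$ and all $\eps\le\eta_0^{\,C}$, with probability at least $1-\zeta$,
\[
\sup_{k\ge0}\dist(f_k,\mathcal F_1)\le\eps^c\qquad\text{and}\qquad \lim_{k\to\infty}\dist(f_k,\mathcal F_1)=0 .
\]
\end{theorem}

\section{Examples}

\paragraph{Linear Splines.}
For $x=(x',1)$ with $x'\in\RR$, the elements of $\mathcal F_K$ are linear splines with at most $K$ knots. Suppose $g$ has $K$ peaks. The $K$-neuron networks of norm at most $R$ form a compact set. If the regression function is not among them, Theorem~\ref{thm:main} keeps the excess risk above a positive constant that does not depend on $m$. A finite sample is covered after each input is blurred by an arbitrarily narrow continuous kernel.

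\paragraph{Orthogonal Teachers.}
The following is the problem of~\cite{ss,sys}, with normalized inputs.

\begin{corollary}\label{cor:teacher}
Let $x$ be uniform on $S^{d-1}$ and $y=\sum_{j=1}^s[x_j]_+$, where $2\le s\le d$. Let $m\ge2$ and $0<\lambda<1/(2\pi d)$. Draw $z^\circ$ as in case (i) or (ii) of Lemma~\ref{lem:regular}. For almost every $z^\circ$, every $\zeta>0$, every large enough $k_0$ and all $\eps\le\eta_0^{\,C}$, with probability at least $1-\zeta$, the iterates converge to a critical point of $L$ that represents a single neuron. The Hessian of $L$ at this point has a negative eigenvalue.
\end{corollary}

The limiting risk is bounded below independently of $m$ and $\lambda$, whereas $\inf L\le\lambda s$ for $m\ge s$. By the center-stable manifold theorem, as used in~\cite{lee}, gradient flow from an initialization with a density converges to such a point with probability zero. There is no conflict with~\cite{pemantle}, because the noise in the unstable direction vanishes at the saddle.

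\section{Concluding Remarks}

For SGD from small initialization, a bound on the number of learned features is set by the data before the loss has moved. The averaged dynamics misses the reason: it follows the mean separation of two neurons, which is dominated by rare events.

The results have limits. The width and batch size are fixed before $\eta_0$ and $\eps$ are chosen, so they do not cover the infinite-width limit at fixed $\eps$, nor full-batch gradient flow on a finite sample. The constants may deteriorate quickly with $d$ and $b$. We require $\delta_i\le0$ at initialization. For $\lambda=0$ we do not prove that the weights stay bounded, and for several peaks we do not control times beyond the scale $\log(1/\eps)$.

\appendix

\section{Basic Estimates}\label{app:basic}

Constants $c,C>0$ never depend on $k$, $k_0$ or $\eps$. One-step expectations are conditional on the past, $\Delta$ denotes a one-step increment, and $\eta=\eta_k$.

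\paragraph{Boundedness.}
Let $\rho=y-f_z(x)$, and let bars denote batch averages. If $h\|z\|^2$ is small, then
\[
\sum_i|z_i+hB(\hat v_i)z_i|^2\le\|z\|^2+4h\,\overline{\rho(y-\rho)}+Ch^2\|z\|^2\,\overline{\rho^2}\le\|z\|^2+2h\|y\|_\infty^2 .
\]
So for $\lambda>0$ and large $k_0$, $\|z(k)\|^2\le\max(\|z(0)\|^2,2\|y\|_\infty^2/\lambda)$ for all $k$. In all cases, by~\eqref{eq:delta}, the process stays until it is stopped in the compact set $\mathcal X$ where $\sum\mu_i\le R^2$ and each $n_i$ lies in $\{|a|\le|w|\}$.

\paragraph{Regularity.}
For $\varphi$ continuous on the sphere, $u\mapsto\int_{u\cdot x>0}\varphi$ is $C^1$. Its derivative is an integral over $u^\perp$, jointly continuous in $(u,\varphi)$. Hence $v_i$ and $F$ are $C^1$ near $\mathcal X$, and $g$, $L$, $\Phi_i$ are $C^2$.

With the gates held fixed, a step is a smooth map $X\mapsto X+\eta\hat F(X)+O(\eta^2)$, where the remainder is $O(\eta^2)$ in $C^1$, and $\EE\hat F=F$. Two directions at distance $\theta$ have different gates on a batch with probability at most $C\theta$. So if two states $X,X'$ are updated with the same batch, $D=X-X'$ satisfies
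\begin{equation}\label{eq:pair}
\EE\Delta D=\eta(F(X)-F(X'))+O(\eta^2|D|),\quad \EE|\Delta D|^2\le C\eta^2|D|,\quad |\Delta D|\le C\eta .
\end{equation}
The same holds for $D=n_i-n_j$ within one network, with $\omega_i-\omega_j$ in place of $F(X)-F(X')$.

\paragraph{Negligible errors.}
Consider a sum of martingale differences of size $O(\eta_k)$ and terms of size $O(\eta_k^2)$. Since $\sum\eta_k^2\to0$ as $k_0\to\infty$, Doob's inequality shows that its supremum over all intervals of steps tends to $0$ in probability, uniformly in the initialization. The series also converges almost surely. We call such errors \emph{negligible}. For any $C^2$ function $\Theta$, the increments of $\Theta(X_k)$ are $\eta\,\nabla\Theta\cdot F$ up to negligible errors.

Now $\nabla L\cdot F=-\|\nabla_zL\|^2$ and $\nabla\Phi_i\cdot F\ge2|\omega_i|^2-C\|\nabla_zL\|$, where the last term accounts for the change of $f_z$. Also $|\dot\mu_i|\le C\|\nabla_zL\|$. Hence, with probability $1-o(1)$, $L$ is nonincreasing up to $o(1)$, and for all $T\ge1$, by Cauchy--Schwarz,
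\begin{equation}\label{eq:energy}
\sum_k\eta_k\|\nabla_zL\|^2\le C,\qquad \sum_{t_k\le T}\eta_k|F|^2\le C\sqrt T,\qquad \sum_{t_k\le T}\eta_k|F|\le CT^{3/4}.
\end{equation}
For $\lambda>0$ the process is never stopped and moves at bounded speed, so the first bound gives $\nabla_zL\to0$.

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Along~\eqref{eq:lin}, $\delta$ is constant, and $2ag(w)/|z|^2$ is nondecreasing and equals the derivative of $\log|z|$. In case (i), $ag(w)>0$ for all $t>0$ unless the neuron is dead. In case (ii), $\dot a$ has the sign of $g$ and $|\dot a|\ge c\sqrt{-\delta}$, so $ag(w)>0$ after a finite time. From then on $|z|\to\infty$, $|a|/|w|\to1$, and $w/|w|$ follows the gradient ascent of $|g|$ up to a change of time. It converges to a peak unless it lies on the stable manifold of another critical point. These manifolds are null, and the flow preserves null sets.

For the last claim, the new correlation is $g_\beta(u)=g(u)+\beta\cdot\EE[x[u\cdot x]_+]$. If $u$ is not dead, this is a nonconstant affine function of $\beta$, and $\partial_\beta\nabla g_\beta=\EE[\one\{u\cdot x>0\}xx^\top]$ is invertible. Fubini's theorem gives the condition in (i). Sard's theorem, applied to the projection onto $\beta$ of the $d$-dimensional $C^1$ manifold of critical pairs $(u,\beta)$, gives nondegeneracy.
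\end{proof}

\section{Merging}

\begin{proof}[Proof of Proposition~\ref{prop:merge}]
The point $n_u$ is a nondegenerate maximum of $ag(w)$ on the unit sphere. While $\|z\|\le c_0$, all directions follow a common mean field, which differs from the gradient of this function by $O(c_0^2)$ in $C^1$. So in the ball $U$ of radius $r$ around $n_u$,
\begin{equation}\label{eq:mono}
(\omega_i-\omega_j)\cdot(n_i-n_j)\le-c|n_i-n_j|^2 .
\end{equation}
By regularity of $z^\circ$ and Gr\"onwall's lemma, with probability $1-o(1)$ each live neuron is within $r/2$ of its $n_u$ at some fixed time $T_0$. For small $c_0$, the drift of $|n_i-n_u|^2$ is negative where $r/2\le|n_i-n_u|\le r$. As the errors are negligible, the neuron stays in $U$ until $\sigma$.

Fix $i,j$ in one group and let $q=|n_i-n_j|/\eta$. For the moment we keep the same $\eta$ in the definition of $q^+$. By~\eqref{eq:pair} and~\eqref{eq:mono},
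\begin{equation}\label{eq:q2}
\EE\Delta(q^2)\le\eta(-cq^2+Cq).
\end{equation}
Let $\tilde q$ be the value that $q^+$ would take if both neurons used $\hat v_i$. The vector $n_u$ is the top eigenvector of $B(g(u)u)$, with spectral gap $|g(u)|$, and $v_i$ is close to $g(u)u$. Therefore
\[
\tilde q=(1+O(\eta))q,\qquad \EE\tilde q\le(1-c\eta)q,\qquad \Pr(q^+\neq\tilde q)\le C\eta q .
\]
These constants do not deteriorate as $r$ and $c_0$ decrease.

Let $\phi(q)=1-e^{-\alpha q}$. As $\phi$ is concave and at most $1$, and $\eta q\le2r$,
\[
\EE\Delta\phi\le\phi'(q)\,\EE(\tilde q-q)+\EE\big[\one\{q^+\ne\tilde q\}e^{-\alpha\tilde q}\big]
\le\eta qe^{-\alpha q}\big(-c\alpha+Ce^{C\alpha r}\big).
\]
Choose $\alpha$ large and then $r$ small, so that the right side is at most $-\eta qe^{-\alpha q}$.

Put $V=q^2+\Lambda\phi(q)$. For $q\ge2C/c$, \eqref{eq:q2} is at most $-c\eta q^2/2$. For smaller $q$, a large $\Lambda$ makes the second term dominate. Hence $\EE\Delta V\le-c\eta V$. Replacing $\eta_k$ by $\eta_{k+1}$ in $q$ multiplies $V$ by at most $1+O(1/(k+k_0))=1+o(\eta_k)$. So, for a smaller $c$, the process $e^{ct_k}V$ is a supermartingale from time $T_0$ until $\sigma$ or an exit from $U$. Its initial value is $O(\eta_0^{-2})$. It therefore stays below $\eta_0^{-3}$ with probability $1-O(\eta_0)$. Finally, $|n_i-n_j|=\eta q\le V$.
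\end{proof}

\section{Separation}

\begin{proof}[Proof of Lemma~\ref{lem:nocut}]
From step $\sigma$ on, let $\tilde z$ start at $z_j$ and be updated with the matrices of neuron $i$. Let $\tilde n$ be its direction, $\tilde\theta$ its angle with $z_i$, and $\Pi$ the plane they span. Write $\hat B=B(\hat v_i)$. Since $\sin\tilde\theta=|z_i\wedge\tilde z|/(|z_i||\tilde z|)$,
\[
\Delta\log\sin\tilde\theta=\eta\big(\mathrm{tr}_\Pi\hat B-n_i\cdot\hat Bn_i-\tilde n\cdot\hat B\tilde n\big)+O(\eta^2).
\]
The trace of $B(v_i)$ on a plane is at most $|v_i|$, so the bracket has mean at most $e_i+C\tilde\theta$. Up to a negligible error,
\[
\log\sin\tilde\theta_k\le\log\sin\theta_\sigma+E_k+C\sum_{\sigma\le l<k}\eta_l\tilde\theta_l .
\]
By induction, under the hypothesis of the lemma, $\tilde\theta_l\le\beta_l$ for $l<k$ and $\tilde\theta_k\le2\theta_\sigma e^{E_k}$.

We have $\tilde z=z_j$ until the gates of $i$ and $j$ first differ. The probability that they ever differ at a step with $\theta_l\le\beta_l$ is at most $C\beta$. With equal gates, $|\Delta\log(\mu_j/\mu_i)|\le C\eta\theta$, which gives the last claim.
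\end{proof}

For Proposition~\ref{prop:rate}, fix $i$, choose $\lambda_0$ with $m\cdot m!\,\lambda_0<\nu$, and define the compact set
\[
Z=\{X\in\mathcal X:\ F(X)=0,\ e_i(X)\ge\nu,\ \delta_j=0\text{ for all }j\}.
\]

\begin{lemma}\label{lem:escape}
Each $X^*\in Z$ is the center of a ball with the following property, for fixed $k_0$ and large $T$. Started anywhere in this ball at a time in $[\sqrt T,T]$, the process leaves it within time $C\log T$ with probability at least $c$.
\end{lemma}

\begin{proof}
In such a window, $\eta$ is small, is constant up to a factor $1+o(1)$, and satisfies $\log(1/\eta)\le C\log T$. At $X^*$, $n_i$ is an eigenvector of $B(v_i)$. Since $e_i>0$, we have $v_i\ne0$ and $\Phi_i\in\{-|v_i|,0\}$.

\emph{Case 1: $\Phi_i=-|v_i|$.}
Let $\iota=-\delta_i/\mu_i\in[0,1]$. As $v_i\neq0$ and $x/|x|$ has a density, $\hat v_i$ is not almost surely parallel to $w_i$. By~\eqref{eq:delta}, near $X^*$ one step gives $\iota\ge c\eta^2$ with probability at least $c$. Afterwards, \eqref{eq:delta} gives $\EE\Delta\log\iota\ge-2\eta\Phi_i-C\eta^2\ge c\eta$ within the ball. Since $\log\iota\le0$, the expected time spent in the ball during the window is at most $C\log(1/\eta)$. Markov's inequality concludes.

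\emph{Case 2: $\Phi_i=0$.}
Then $n_i=(0,u)$ with $v_i\cdot u=0$ and $|v_i|\ge\nu$, and $\delta_i=0$ forces $\mu_i=0$. Let $I=\{j:\mu_j>0\}$. For $j\in I$ we have $B(v_j)n_j=\lambda n_j$ and $|a_j|=|w_j|$, so $|v_j|=\lambda$. Work in a chart at $X^*$. Let $J$ be the Jacobian of $F$ there, and let $P$ be the spectral projection onto its eigenvalues with positive real part.

\emph{Step 1: $P\hat F(X^*)$ is not almost surely constant.}
Let $f$ be the network at $X^*$, and write $\one_j$ for the gate of neuron $j$. Let $\Omega$ be the open set of directions where $p>0$ and $\EE[y\mid x]\neq f(x)$.

Suppose that $[u\cdot x]_+=\sum_{j\in I}\one_j\,\xi_j\cdot x$ almost everywhere on $\Omega$, for some vectors $\xi_j$. Both sides are homogeneous, so we may differentiate along $u$. This gives $\one_i=\sum_{j\in I}\beta_j\one_j$ almost everywhere on $\Omega$. As a linear system for the $\beta_j$ it has entries in $\{0,1\}$, so by Cramer's rule it has a solution with $|\beta_j|\le m!$. Then $v_i=\sum\beta_jv_j$ has norm less than $\nu$, a contradiction. Hence some $\psi\in L^2$ supported on $\Omega$ satisfies
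\[
\EE[\psi\,\one_jx]=0\quad(j\in I),\qquad \EE\big[\psi\,[u\cdot x]_+\big]\neq0 .
\]

For a single sample, $\hat F(X^*)$ equals $(y-f(x))Y(x)$ plus a deterministic vector. The vector $\EE[\psi Y]$ has nonzero components only along the directions $n_j$ with $j\notin I$. These neurons have no mass, so each of their tangent spaces is invariant under $J$. On the one for $i$, $J$ acts as $B(v_i)$, and the component of $\EE[\psi Y]$ is a nonzero multiple of $(1,0)$. That vector has a nonzero component for the eigenvalue $|v_i|$. Thus $P\,\EE[\psi Y]\neq0$.

Suppose now that $(y-f)PY$ were almost surely constant. If $\lambda=0$, the constant would be its mean $PF(X^*)=0$. If the labels are noisy, we would have $PY=0$ almost surely. Either way $PY=0$ almost everywhere on $\Omega$, a contradiction. An average of independent nonconstant terms is nonconstant, so the claim holds for batches too.

\emph{Step 2: two copies separate.}
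Choose two points in the support of $\hat F(X^*)$ whose difference $D_0$ has $PD_0\neq0$. Choose $\alpha>0$ and an inner product for which $P$ is orthogonal, $\langle D,JD\rangle\ge4\alpha|D|^2$ on its range, and $\langle D,JD\rangle\le\alpha|D|^2$ on its kernel. Put
\[
G(D)=|PD|-\kappa|D|,
\]
with $\kappa>0$ so small that $G(D_0)>0$ and $\kappa\|J\|\le\alpha$. Where $G>0$, the Hessian of $G$ is $O(1/|D|)$ and
\[
\nabla G\cdot JD\ge4\alpha|PD|-\kappa\big(\|J\||PD|+\alpha|D|\big)\ge2\alpha\kappa|D| .
\]

Let $D$ be the difference of two copies of the process that use the same batches and lie in a small ball around $X^*$. If $G\ge C_1\eta$ with $C_1$ large, then~\eqref{eq:pair} gives $\EE\Delta G\ge c\eta|D|$, $\EE(\Delta G)^2\le C\eta^2|D|$ and $|\Delta G|\le C\eta$. Since $G\le|D|$, Taylor's formula yields
\[
\EE\Delta(1/G)\le0,\qquad \EE\Delta\log G\ge c\eta .
\]
Suppose $G\ge4C_1\eta$ initially. By the first inequality, $G$ falls to a quarter of its initial value, before either copy exits, with probability at most $1/4$. By the second, such a fall or an exit occurs within time $C\log(1/\eta)$ with probability at least $3/4$. So one copy exits within this time with probability at least $1/2$.

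\emph{Step 3: conclusion.}
Start two copies at the same point. Give them independent batches for $N$ steps and common batches afterwards, where $N$ is a constant with $NG(D_0)\ge8C_1$. The map $X\mapsto\hat F(X)$ is continuous in probability. So, for a small ball, with probability at least $c$ their difference after $N$ steps is close enough to $N\eta D_0$ that $G\ge4C_1\eta$. By Step 2, both copies stay in the ball for the whole window with probability at most $1-c/2$. Given the common batches, the copies are independent and identically distributed. By Jensen's inequality, each stays with probability at most $\sqrt{1-c/2}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
By~\eqref{eq:delta}, $|\delta_j|\le C\eps^2+C\sum_k\eta_k^2\min(1,\eps^2e^{Ct_k})$ at all steps, and this tends to $0$ with $\eps$. Cover $Z$ by finitely many open balls, each with half the radius of a ball from Lemma~\ref{lem:escape}. By compactness, for small $\eps$, we have $|F|\ge c$ whenever $e_i\ge\nu$ and the process is outside these half-balls. By~\eqref{eq:energy}, such steps take total time $O(\sqrt T)$.

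After time $\sqrt T$, let a \emph{visit} to a ball begin when the process is in the half-ball, and end when it leaves the full ball or at time $T$. Iterating Lemma~\ref{lem:escape}, each visit has conditional expected duration at most $C\log T$. A completed visit moves $X$ by a fixed distance. As errors are negligible, \eqref{eq:energy} allows at most $CT^{3/4}$ visits. The first $CT^{3/4}$ visits have expected total duration $O(T^{3/4}\log T)$.

By Markov's inequality, the total time with $e_i\ge\nu$ is $o(T)$ with probability at least $1-\zeta/m$. Since $e_i$ is bounded, the claim follows by a union bound over $i$.
\end{proof}

\section{Proofs of the Main Results}

\subsection{Proof of Theorem~\ref{thm:main}}

While $\|z\|\le1$, a step multiplies $\|z\|$ by at most $1+C\eta$. So $\|z\|\le\sqrt\eps$ up to a deterministic step $k_1$ with $t_{k_1}\ge c_1\log(1/\eps)$, and until then $|f_k|\le\eps$ on the sphere. By Proposition~\ref{prop:merge}, at step $k_1$ all angles within a group are at most $\eps^{3c}$, for some $c\in(0,1)$ independent of $A$ and $R$.

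Apply Proposition~\ref{prop:rate} with $\nu=c/(2A)$. It gives $e^{E_k}\le\eps^{-c}$ for $t_k\le T$. Then apply Lemma~\ref{lem:nocut} with $\sigma=k_1$ and $\beta_k=2\eps^{2c}\,\one\{t_k\le T\}$. The number of steps is polynomial in $\log(1/\eps)$, so $\beta\to0$. Hence the angles within each group stay below $2\eps^{2c}$.

Replace each group by one neuron, with the direction of one member and the total mass of the group. Delete the dead neurons, whose mass is $O(\eps^2)$. This changes the function by at most $CR^2\eps^{2c}\le\eps^c$. \qed

\subsection{Proofs of Theorems~\ref{thm:sticky} and~\ref{thm:one}}

Let $\lambda>0$ and suppose $\mu_i\ge c$. Then $\chi:=|B(v_i)n_i-\lambda n_i|\le C\|\nabla_zL\|$ and $\Phi_i\ge\lambda-\chi$. If $\chi<\lambda/2$, then $B(v_i)$ has an eigenvalue within $\chi$ of $\lambda$. This eigenvalue must be $|v_i|$, so $e_i\le-\lambda+3\chi$. As $e_i$ is bounded, in all cases $e_i\le-\lambda+C\chi\le-\lambda/2+C\|\nabla_zL\|^2$. By~\eqref{eq:energy},
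\begin{equation}\label{eq:decay}
E_k\le C-\tfrac\lambda2(t_k-t_\sigma)\qquad\text{as long as }\mu_i\ge c .
\end{equation}
We also use the bound $1/\eta_k\le C\eta_0^{-1}(1+t_k)^{\gamma/(1-\gamma)}$. It implies $\sum_{t_k\ge t}e^{-ct_k}\le C\eta_0^{-1}e^{-ct/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:sticky}]
Group the neurons by their parent in $z^*$, and choose one representative in each group. Merge each group as in the previous proof, obtaining a narrow network $\bar z$. Choose a closed ball around $z^*$ that contains no other critical point and no point with a zero neuron, and on whose boundary the loss is at least $L(z^*)+c$.

Let $\theta_0$ bound the initial angles within groups. Apply Lemma~\ref{lem:nocut} with $\sigma=0$ and $\beta_k=C\theta_0e^{-\lambda t_k/2}$. The sum $\beta$ is small if the neighborhood is small. We argue by induction on $k$. While $\bar z$ is in the ball and the mass ratios are within a factor $2$ of their initial values, the representatives have mass at least $c$. So~\eqref{eq:decay} holds, the angles are at most $\beta_k$, and the mass ratios barely change. Then $L(\bar z)=L(z)+O(\beta_k)$. Since $L(z)$ is nonincreasing up to $o(1)$, $\bar z$ cannot reach the boundary.

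Thus the angles tend to $0$. As $\nabla_zL\to0$, every limit point of $\bar z$ is critical, and so equals $z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
In Proposition~\ref{prop:merge}, take $r$ and $c_0$ so small that $2ag(w)\ge\lambda+c$ on $U$, and $\Phi_i\ge\lambda+c$ for the live neurons between $T_0$ and $\sigma$. Then $\log\mu_i$ has positive drift, so $\sigma<\infty$. Also $t_\sigma\ge c_1\log(1/\eps)$. At step $\sigma$,
\[
L(z)-L(0)=\sum_i\big(\tfrac\lambda2|z_i|^2-a_ig(w_i)\big)+\tfrac12\EE f_z^2\le-cc_0^2+Cc_0^4+C\eps^2\le-c' .
\]
So $L\le L(0)-c'/2$ from then on, and $\|z\|$ stays bounded below.

Let $i$ be the largest neuron at step $\sigma$. While the mass ratios of the live neurons stay within a factor $2$ of their values at $\sigma$, we have $\mu_i\ge c/m$, and~\eqref{eq:decay} holds. Together with Proposition~\ref{prop:merge}, this lets us apply Lemma~\ref{lem:nocut} inductively with
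\[
\beta_k=C\eta_0^{-3}e^{-c_2t_k}\,\one\{t_k\ge c_1\log(1/\eps)\},
\]
where $c_1,c_2$ do not depend on $m$. The sum is at most $C\eta_0^{-4}\eps^{c_1c_2/2}$, which is small when $\eps$ is below a fixed power of $\eta_0$. So the angles are at most $\beta_k$ from time $c_1\log(1/\eps)$ on, and the mass ratios converge to positive limits. Before that time $|f_k|\le\eps$. The dead neurons have mass $O(\eps^2)$, which tends to $0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:teacher}}

By~\cite{cho}, $g(u)=\frac1{2\pi d}\sum_{j\le s}\kappa(u_j)$, where $\kappa(t)=\sqrt{1-t^2}+t\kappa'(t)$ and $\kappa'(t)=\frac\pi2+\arcsin t$. In particular $g>0$.

At a critical point there is $\ell$ with $\kappa'(u_j)=\ell u_j$ for $j\le s$ and $\ell u_j=0$ for $j>s$. As $s\ge2$, we have $\ell\neq0$. The ratio $\kappa'(t)/t$ is strictly monotone on $[-1,0)$. On $(0,1/\sqrt2]$ it decreases strictly to $3\sqrt2\pi/4$. On $(1/\sqrt2,1]$ it decreases and then increases to $\pi$, so it stays below $3\sqrt2\pi/4$. Some $u_j$ with $j\le s$ is at most $1/\sqrt2$, so in all cases $u_1=\dots=u_s=\pm1/\sqrt s$.

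On the tangent space, the Hessian is a positive multiple of $\mathrm{diag}(\kappa''(u_j)\one\{j\le s\})-\ell I$, and $0<\kappa''(u_j)\le\sqrt2$. So one critical point is a nondegenerate maximum and the other a nondegenerate minimum. Lemma~\ref{lem:regular} and Theorem~\ref{thm:one} apply, since $g>1/(2\pi d)$ at the maximum, and no neuron is dead.

By the proof of Theorem~\ref{thm:one}, every limit point is a critical point of $L$ whose neurons are nonzero and parallel. At such a point, the common direction $u$ of the $w_i$ is critical for $g$, $a_i=|w_i|$, and $\sum a_i^2=2d(g(u)-\lambda)$. The mass ratios converge, so there are at most two limit points. Since the steps tend to $0$, the iterates converge.

At the limit, choose a unit vector $\xi\perp u$ and perturb each $w_i$ by $\tau_i\xi$, where $\tau\neq0$ and $\sum a_i\tau_i=0$. The function does not change to first order. It also vanishes on $u^\perp$, so it does not contribute to the second derivative of the kinks. The second derivative of $L$ is therefore $\big(\lambda-\xi^\top\nabla^2g(u)\,\xi\big)|\tau|^2$, where $\nabla^2g$ is the Hessian in $\RR^d$. Finally,
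\[
\xi^\top\nabla^2g(u)\,\xi=\frac1{2\pi d}\sum_{j\le s}\Big(\kappa''(u_j)\,\xi_j^2+\sqrt{1-u_j^2}\Big)\ge\frac{\sqrt{s(s-1)}}{2\pi d}>\lambda . \qquad\qed
\]

\end{document}
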